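\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\VarStar}{\mathrm{Var}^\star}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Viol}{\mathrm{Viol}}

\title{The Price of Safety Identification in CMDPs with Step-Wise Constraints}
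\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic tabular constrained Markov decision processes in which the mean cost must stay below a threshold at every step. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, \citet{zuo} obtained regret
$\tO(\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}+S\sqrt{AH^3\min\{K,\cC\}}+S^2AH^2)$.
Here $\Var_\Sigma$ and $\VarStar$ measure variance inside the safe subgraph, and $\cC$ measures the difficulty of identifying that subgraph. We give an efficient algorithm with regret
\[
\tO\Bigl(\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}+\sqrt{SAH^3\cB_K}+SAH^2\Bigr).
\]
The \emph{blocking complexity} $\cB_K$ is the value of a fractional cut problem. It never exceeds $\min\{K,2\cC\}$, and it can be $\cO(AH)$ when $\cC\ge A^H$. Beyond this change of complexity measure, the second term improves by a factor $\sqrt S$ and the third by a factor $S$. For $H$ at least of order $\log_AS$, we show that all three terms are optimal up to logarithms among algorithms with near-minimax worst-case regret. We also determine, up to logarithms, how far the identification term can be reduced by accepting a larger worst-case regret.
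\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) describes an agent that collects reward while keeping a cost under control \citep{altman}. When a single bad decision can do harm, it is natural to constrain the mean cost at each step \citep{xiong,shi,wei}. An action is then safe only if its own cost is acceptable and every possible successor again offers a safe action. These actions form the safe subgraph, which the learner does not know.

\citet{zuo} showed that regret can adapt to the variance inside this subgraph. Their bound has a further term $S\sqrt{AH^3\min\{K,\cC\}}$, which pays for learning where the subgraph ends. The correct size of this term was left open in two respects. First, their lower bound for it is $\sqrt{SAH\min\{K,\cC\}}$ and is proved for $\cC=\cO(SAH)$. In that range it is at most of order $SAH$, below the term $SAH^2$ that is already necessary without constraints \citep{zhang25}. Second, $\cC$ unfolds the unsafe region into a tree and charges each cost estimate once for every path to it in the tree. It can therefore be exponential in $H$ on a deterministic instance with two states.

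Our starting point is that evidence against an action has to be collected only once, however many paths share that action. This suggests measuring identification by a cut in the graph itself, and it raises two questions:
\begin{quote}
\begin{center}
\emph{(i) Can the identification term be bounded by such a cut, with optimal dependence on $S$, $A$ and $H$?\\
(ii) Which learners have to pay this term, and how much?}
\end{center}
\end{quote}
We answer both with Batched Elimination and Variance-Adaptive planning (BEVA). It deletes unsafe actions permanently and plans from batches of doubling size. The paper makes four contributions.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Blocking complexity}
Section~\ref{sec:complexity} defines a reward-independent quantity $\cB_K\le\min\{K,2\cC\}$ that controls the number of episodes leaving the safe subgraph. It can be exponentially smaller than $\cC$.
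\item \textbf{A sharper regret bound}
Theorem~\ref{thm:regret} gives regret $\tO(\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}+\sqrt{SAH^3\cB_K}+SAH^2)$ without knowledge of any instance quantity. The bound holds even if episodes with negative regret are not allowed to offset the others. Step-wise violation is $\tO(H\sqrt{SAK}+SAH^2)$.
\item \textbf{A matching lower bound}
Theorem~\ref{thm:lower} shows that an algorithm with near-minimax worst-case regret must pay each of the three terms.
\item \textbf{The trade-off with worst-case regret}
If worst-case regret $U$ is allowed, the optimal identification term on instances of complexity at most $\Gamma$ is $\min\{\sqrt{SAH^3\Gamma},SAH^3K/U\}$, up to logarithms (Theorems~\ref{thm:lower} and~\ref{thm:frontier}).
\end{itemize}

\subsection{Related Work}

\paragraph{Step-wise constraints}
\citet{xiong} introduced backward elimination through observed successors, for costs that depend only on the state. \citet{shi} and \citet{wei} treat instantaneous constraints under linear structure. The closest work is \citet{zuo}. We use their model and variance quantities, and a permanent version of their elimination rule. We also borrow two steps of their analysis: splitting an episode at its first unsafe action, and repairing the played policy into a safe one. Our cut argument replaces their witness trees.

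\paragraph{Variance-dependent regret}
Monotone Bernstein backups are due to \citet{zhang21}. Variance-dependent bounds appear in \citet{zanette}, \citet{zhou} and, for infinite horizons, \citet{zamir}. For unconstrained MDPs, \citet{zhang25} reduced the additive term to $SAH^2$ by a union bound over the ``profiles'' of a doubling schedule. Our savings in $S$ rest on that idea. Lemma~\ref{lem:chain} extends it to action sets that depend on the same transition samples as the value estimates.

\paragraph{Trade-offs between regret guarantees}
\citet{lattimore} characterized the cost of favoring one arm of a bandit. Our lower bound combines his change-of-measure argument with an embedding of order $SAH$ arms in the manner of \citet{domingues}. The matching upper bound uses sample variance penalization \citep{maurer}. The resulting values are optimistic only up to a controlled error, as in the quasi-optimism of \citet{lee}.

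\section{Problem Formulation}

\paragraph{Episodic CMDP}
The state space $\cS$ has size $S$, the action space $\cA$ has size $A\ge2$, and the horizon is $H$. Let $\cX=\cS\times\cA\times[H]$. Executing a triple $x=(s,a,h)$ returns a reward $R\in[0,1]$ with mean $r(x)$, a cost in $[0,1]$ with mean $c(x)$, and a successor $s'\sim P_x$. Each visit gives a fresh draw from a fixed distribution, and the reward and the cost are each independent of the successor. The threshold $\tau$ is known, while $P,r,c$ are not. Write $\Delta(x)=[c(x)-\tau]_+$.

Before episode $k\in[K]$, the learner selects a deterministic Markov policy $\pi^k$. Starting from a fixed state $s_1$, it then visits triples $x_h^k=(s_h^k,a_h^k,h)$. The value functions of a policy $\pi$ are $V_h^\pi$, with $V_{H+1}^\pi=0$. For $V:\cS\to\mathbb R$, let $P_xV$ and $\Var(P_x,V)$ be the mean and variance of $V(s')$. The mean and variance of $R+V(s')$ are
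\[
m_x(V)=r(x)+P_xV,\qquad \sigma_x^2(V)=\Var(R)+\Var(P_x,V).
\]

\paragraph{Safe subgraph}
Every vertex $(s,H+1)$ is \emph{viable}. For $h=H,\dots,1$, a triple $x=(s,a,h)$ is \emph{safe} if $c(x)\le\tau$ and $(s',h+1)$ is viable whenever $P_x(s')>0$. The vertex $(s,h)$ is viable if it has a safe triple. A policy is safe if it almost surely executes only safe triples.

\begin{assumption}[Feasibility]\label{ass}
The vertex $(s_1,1)$ is viable.
\end{assumption}

Backward induction over safe triples gives an optimal safe policy $\pi^\star$, defined arbitrarily at non-viable vertices. Its value $V^\star$ satisfies $V_h^\star(s)\ge m_x(V_{h+1}^\star)$ for every safe $x=(s,a,h)$.

The \emph{exit time} $\theta$ of a trajectory is the first step with an unsafe triple, or $H+1$ if there is none. We write $\theta_k$ for the exit time of episode $k$. The \emph{boundary} $\partial$ consists of the unsafe triples whose vertex is reachable under some safe policy. If $\theta\le H$, then $x_\theta\in\partial$ almost surely. The variance quantities of \citet{zuo} are
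\[
\VarStar=\max_{\pi\text{ safe}}\E^\pi\sum_{h=1}^H\sigma_{x_h}^2(V_{h+1}^\pi),
\qquad
\Var_\Sigma=\sum_{k=1}^K\sum_{h<\theta_k}\sigma_{x_h^k}^2(V_{h+1}^\star).
\]
The first is the largest return variance of a safe policy, so $\VarStar\le H^2/4$.

\paragraph{Performance metrics}
Regret, strong regret and step-wise violation are
\[
\cR(K)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1),\quad
\cR_+(K)=\sum_k\bigl[(V_1^\star-V_1^{\pi^k})(s_1)\bigr]_+,\quad
\Viol(K)=\sum_{k,h}\Delta(x_h^k).
\]
The symbols $\cO$ and $\Omega$ hide universal constants. The symbol $\tO$ also hides logarithms of $S,A,H,K$ and the inverse failure probability $1/\delta$.

\section{Safety Identification as a Fractional Cut}\label{sec:complexity}

\paragraph{The tree complexity}
The complexity of \citet{zuo} is $\cC=\sum_{x\in\partial}\kappa(x)$. For an unsafe triple $x=(s,a,h)$, they set $\kappa(x)=\Delta(x)^{-2}$ if $\Delta(x)>0$, and otherwise
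\[
\kappa(x)=\min_y\frac1{P_x(y)}\sum_{a'\in\cA}\kappa(y,a',h+1),
\]
where $y$ ranges over the non-viable successors of $x$.

\paragraph{The blocking complexity}
Executing $x$ can count against it in two ways. The cost sample supplies about a $\Delta(x)^2$ fraction of the evidence needed to reject $x$. A successor already known to be non-viable supplies all of it. We give each triple a price $z(x)\ge0$ for its complete rejection. Starting from $\Phi_{H+1}^z=0$, define for $x=(s,a,h)$
\begin{equation}\label{eq:phi}
\Phi^z(x)=z(x)\Delta(x)^2+\sum_{s'}P_x(s')\min\{z(x),\Phi_{h+1}^z(s')\},
\qquad
\Phi_h^z(s)=\min_{a}\Phi^z(s,a,h).
\end{equation}
The inner minimum covers both possibilities for $s'$: either it is already known to be non-viable, or further evidence is collected from it. A boundary triple is \emph{blocked} if $\Phi^z(x)\ge1$. The \emph{leakage} through the remaining ones is
\[
\ell(z)=\max_\pi\E^\pi\bigl[\Ind\{\theta\le H\}\,[1-\Phi^z(x_\theta)]_+\bigr],
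\]
where the maximum is over all policies. The blocking complexity, in its leak-free and $K$-episode forms, is
\begin{equation}\label{eq:B}
\cB=\min\{\|z\|_1:z\ge0,\ \Phi^z\ge1\text{ on }\partial\},
\qquad
\cB_K=\min_{z\ge0}\{\|z\|_1+K\ell(z)\}.
\end{equation}
Each triple is priced once. Moreover, $\cB_K$ may leave a hard but rarely reached part of the boundary unblocked, whereas one such triple can make $\min\{K,\cC\}=K$.

When $\partial\neq\varnothing$, the size of $\cB$ is described by the \emph{evidence rate}
\[
\gamma=\min_{x=(s,a,h)\in\partial}\ \min_\pi\ \E^\pi\Bigl[\max_{t\ge h}\Delta(x_t)^2\Bigm|x_h=x\Bigr].
\]

\begin{proposition}[Comparison of complexities]\label{prop:compare}
The following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item On every instance, $\cB_K\le\min\{K,\cB\}$ and $\cB\le2\cC$.
\item If $\partial\ne\varnothing$, then $1/\gamma\le\cB\le SAH/\gamma$.
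\item For all $A,H\ge2$, there is a feasible instance with two states and deterministic transitions on which $\cB\le8AH$ and $\cC=4(A-1)A^{H-1}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:compare} contains the proof.

\section{Batched Elimination and Variance-Adaptive Planning}

BEVA is stated in Algorithm~\ref{alg}. Set $\iota=\log(32SAHK/\delta)$ and $L=\lfloor\log_2(K+1)\rfloor$. Let $N^k(x)$ be the number of visits to $x$ before episode $k$, and let $\widehat c^k(x)$ be their average cost.

\paragraph{Permanent elimination}
The algorithm keeps a growing set $\cD$ of deleted triples. A vertex $(s,h)$ with $h\le H$ is \emph{dead} if all its triples are deleted. We write $\cD^k$ for the set in force while episode $k$ is played.

\paragraph{Batched planning}
For $0\le l<L$, the batch $b=(x,l)$ consists of visits $2^l,\dots,2^{l+1}-1$ to $x$ and has size $n_b=2^l$. Planning uses the last completed batch of each triple. Thus $b$ is in use exactly when
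\begin{equation}\label{eq:use}
2n_b-1\le N^k(x)\le4n_b-2.
\end{equation}
Let $\widehat m_b(V)$ and $\widehat\sigma_b^2(V)$ be the mean and variance of $R+V(s')$ under the empirical distribution of $b$. The backup is
\begin{equation}\label{eq:backup}
\cT_b(V)=\widehat m_b(V)-\lambda\widehat\sigma_b^2(V)+\beta_b(V),
\qquad
\beta_b(V)=\min_{0<\eta\le1/(2H)}\Bigl\{\eta\widehat\sigma_b^2(V)+\frac{9\iota}{\eta n_b}\Bigr\}.
\end{equation}
The default is $\lambda=0$. A positive penalty is used only in Theorem~\ref{thm:frontier}.

The minimizer in \eqref{eq:backup} is $\eta=\min\{1/(2H),3\sqrt{\iota/n_b}/\widehat\sigma_b(V)\}$. A batch can be stored as its sum of squared rewards together with a count and a reward sum for each successor. An episode then takes $\cO(S^2AH)$ operations.

\begin{algorithm}[t]
\caption{Batched Elimination and Variance-Adaptive planning (BEVA)}\label{alg}
\begin{algorithmic}[1]
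\State \textbf{Input:} $K$, $\tau$, $\delta$, and $\lambda\in[0,1/(16H)]$ (default $0$). Set $\cD\gets\varnothing$.
\For{$k=1,\dots,K$}
\For{$h=H,\dots,1$ and each $x=(s,a,h)$ with $N^k(x)\ge1$}\Comment{Elimination}
\State Add $x$ to $\cD$ if $\widehat c^k(x)-\sqrt{\iota/N^k(x)}>\tau$ or an observed successor of $x$ is dead
\EndFor
\State $V_{H+1}^k\gets0$
\For{$h=H,\dots,1$ and each $s\in\cS$}\Comment{Planning}
\State For each unvisited $x=(s,a,h)$, set $Q^k(x)\gets H-h+1$
\State For each visited $x=(s,a,h)$ with batch $b$ in use, set $Q^k(x)\gets\min\{H-h+1,\cT_b(V_{h+1}^k)\}$
\State Let $\pi_h^k(s)$ maximize $Q^k(s,\cdot,h)$ over undeleted actions, or over $\cA$ if $(s,h)$ is dead
\State $V_h^k(s)\gets Q^k(s,\pi_h^k(s),h)$
\EndFor
\State Execute $\pi^k$ and record all observations
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Learning Guarantees}

\subsection{Regret and Constraint Violation}

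Our main result is the following bound.

\begin{theorem}[Regret bound]\label{thm:regret}
Let Assumption~\ref{ass} hold, and let $K\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, BEVA with $\lambda=0$ satisfies $\cR(K)\le\cR_+(K)\le\cO(\Xi)$, where
\[
\Xi=\sqrt{SAH\iota\min\{\Var_\Sigma,K\VarStar\}}+\iota\sqrt{SAH^3L\,\cB_K}+SAH^2L\iota .
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The logarithmic factors are no larger than those in the proof of Theorem~2 of \citet{zuo}. In both results, $\Var_\Sigma$ is measured along the algorithm's own trajectories. Substituting Proposition~\ref{prop:compare} gives two explicit forms.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:regret},
\[
\cR_+(K)\le\tO\Bigl(\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}+\sqrt{SAH^3\min\{K,\cC\}}+SAH^2\Bigr).
\]
If $\partial\neq\varnothing$, the last two terms may also be replaced by $SAH^2/\sqrt\gamma$.
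\end{corollary}

The first form saves factors of $\sqrt S$ and $S$ in the last two terms of \citet{zuo}. The second can save a factor exponential in $H$. For example, take the instance of Proposition~\ref{prop:compare}(iii) with deterministic rewards on safe triples. Our bound is $\tO(AH^2)$ for every $K$, while the earlier bound is at least of order $\sqrt{AH^3K}$ for all $K\le A^H$.

\paragraph{Constraint violation}
The smaller regret does not come at the expense of safety.

\begin{theorem}[Cumulative constraint violation]\label{thm:viol}
Let Assumption~\ref{ass} hold. For any admissible $\lambda$, with probability at least $1-\delta$,
\[
\Viol(K)\le\min\Bigl\{H\sqrt{5SAK\iota},\ \sum_{x:\Delta(x)>0}\frac{5\iota}{\Delta(x)}\Bigr\}+SAH^2.
\]
\end{theorem}

This retains both violation rates of \citet{zuo}, with $SAH^2$ in place of their additive term $S^2AH^2$. See Appendix~\ref{app:viol}.

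\subsection{Regret Lower Bounds and the Optimal Trade-Off}

Let $\mathfrak M$ be the class of feasible CMDPs with sizes $S,A,H$ and $\tau=1/2$. Let $\mathfrak M(v,\Gamma)$ be the subclass with $\VarStar\le v$ and $\cB\le\Gamma$. Define
\[
\Psi(v,\Gamma,U)=\sqrt{SAHKv}+\min\Bigl\{\sqrt{SAH^3\Gamma},\frac{SAH^3K}{U}\Bigr\}+SAH^2.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $6\le S\le A^{\lfloor H/3\rfloor}$, $K\ge SAH$, $v\in[0,H^2]$ and $\Gamma,U>0$. Suppose an algorithm has $\E\cR(K)\le U$ on every instance in $\mathfrak M$. Then $\E\cR(K)=\Omega(\Psi(v,\Gamma,U))$ on some instance in $\mathfrak M(v,\Gamma)$. That instance also has $\cC\le\Gamma$, and $\Var_\Sigma\le Kv$ almost surely.
\end{theorem}

For $U=\tO(\sqrt{SAH^3K})$, the middle term of $\Psi$ is at least $\sqrt{SAH^3\min\{K,\Gamma\}}$ up to logarithms. Thus no near-minimax algorithm improves on Theorem~\ref{thm:regret} over these classes by more than logarithmic factors, whether complexity is measured by $\cB$ or by $\cC$. The next result shows that the dependence on $U$ is also correct.

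\begin{theorem}[Attaining the trade-off]\label{thm:frontier}
Let $K\ge SAH$, $v\in[0,H^2]$ and $\sqrt{SAH^3K}\le U\le HK$. Run BEVA with $\delta=1/K$ and
\[
\lambda=\frac1{16}\min\Bigl\{\frac U{KH^2},\sqrt{\frac{SAH}{Kv}}\Bigr\},
\]
where the second entry is infinite if $v=0$. Then $\E\cR_+(K)\le\tO(U)$ on $\mathfrak M$, and $\E\cR_+(K)\le\tO(\Psi(v,\Gamma,U))$ on $\mathfrak M(v,\Gamma)$ for every $\Gamma>0$.
\end{theorem}

At $U=HK$ the worst-case requirement is vacuous, and the middle term of $\Psi$ is at most $SAH^2$. So the hypothesis on the algorithm in Theorem~\ref{thm:lower} cannot be dropped. A learner pays for identification because it must also do well on instances where a high-variance action turns out to be safe and optimal. This is consistent with Theorem~4 of \citet{zuo}, which covers all algorithms but has an identification term of at most $SAH$.

Both theorems are proved in Appendix~\ref{app:lower}. They establish optimality over the classes $\mathfrak M(v,\Gamma)$. We do not claim that $\cB_K$ is the best possible quantity on each individual instance.

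\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries}

Throughout the analysis of BEVA, Assumption~\ref{ass} holds and $\lambda\in[0,1/(16H)]$ is fixed. Put
\[
M=SAH,\qquad \Lambda=ML\iota .
\]
We have $1\le L\le K$, $\iota\ge1$ and $H\iota\le\Lambda$. The symbols $\E_k$ and $\Prob_k$ denote conditioning on the observations made before episode $k$.

We draw in advance, independently for each triple, an infinite row of independent observations. The $j$th visit reveals the $j$th entry. All $ML$ batches are then defined, whether or not they are ever observed.

\subsection{Two Martingale Facts}

\begin{lemma}\label{lem:mart}
Let $B\ge0$ be fixed, and let $X_k\in[0,B]$ be determined by the first $k$ episodes. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_kX_k\le2\sum_k\E_kX_k+B\iota,
\qquad
\sum_k\E_kX_k\le2\sum_kX_k+2B\iota.
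\]
\end{lemma}

\begin{proof}
The case $B=0$ is trivial, so rescale to $B=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_k(X_k-2\E_kX_k)$ and $\exp\sum_k(\frac12\E_kX_k-X_k)$ have mean at most one. Apply Markov's inequality.
\end{proof}

The second fact is a two-sided form of the telescoping of squares used by \citet{zhou} and \citet{zuo}.

\begin{lemma}[Variance from drift]\label{lem:drift}
Let $g_1,\dots,g_{H+1}\in[-H,H]$ be adapted to a filtration $(\mathcal H_h)$, with $g_1$ deterministic and $g_{H+1}=0$. Set $d_h=g_h-\E[g_{h+1}\mid\mathcal H_h]$. Then
\[
\E\sum_{h=1}^H\Var(g_{h+1}\mid\mathcal H_h)\le4H\,\E\sum_{h=1}^H[d_h]_+-2Hg_1.
\]
\end{lemma}

\begin{proof}
The left side equals
\[
\E\sum_h\{g_{h+1}^2-(g_h-d_h)^2\}=-g_1^2+\E\sum_h\{g_h^2-(g_h-d_h)^2\}\le2H\,\E\sum_h|d_h|.
\]
Now use $|d_h|=2[d_h]_+-d_h$ and $\E\sum_hd_h=g_1$.
\end{proof}

\subsection{Properties of the Backup}

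Write $u=\iota/n_b$. The expression minimized in \eqref{eq:backup} is at least $6\widehat\sigma_b\sqrt u$ and at least $18Hu$. Averaging these bounds, and evaluating at the minimizer for the other direction, gives
\begin{equation}\label{eq:bonus}
3\widehat\sigma_b(V)\sqrt u+9Hu\le\beta_b(V)\le6\widehat\sigma_b(V)\sqrt u+18Hu .
\end{equation}

\begin{lemma}\label{lem:mono}
As a function of the sample values $y_i=R_i+V(s_i')\in[0,H]$, the backup $\cT_b$ is nonnegative and nondecreasing in each coordinate.
\end{lemma}

\begin{proof}
For fixed $\eta$, the derivative of $\widehat m_b+(\eta-\lambda)\widehat\sigma_b^2$ in $y_i$ is $\{1+2(\eta-\lambda)(y_i-\widehat m_b)\}/n_b$. It is nonnegative because $|\eta-\lambda|\le1/(2H)$. Minimizing over $\eta$ preserves monotonicity, and the backup is positive at $y=0$.
\end{proof}

In particular, every value computed at step $h$ lies in $[0,H-h+1]$. As a comparison function, define $W_{H+1}=0$ and
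\[
W_h(s)=m_x(W_{h+1})-2\lambda\sigma_x^2(W_{h+1}),\qquad x=(s,\pi_h^\star(s),h).
\]
A variable in $[0,H]$ has variance at most $H$ times its mean. Induction therefore gives $0\le W_h\le V_h^\star$.

\subsection{Confidence Events}

Consider a batch $b$ of size $n$ and a function $\varphi(R,s')\in[0,H]$. Let $m,\sigma^2$ be its true mean and variance, and let $\widehat m,\widehat\sigma^2$ be the empirical ones on $b$. Its \emph{deviation level} $t_b(\varphi)$ is the least $t\ge0$ such that
\begin{equation}\label{eq:level}
|\widehat m-m|\le\sigma\sqrt{2t/n}+Ht/n,
\qquad
|\widehat\sigma^2-\sigma^2|\le\sigma^2/2+6H^2t/n .
\end{equation}

\begin{lemma}\label{lem:level}
For fixed $\varphi$ and $t>0$, we have $\Prob(t_b(\varphi)>t)\le4e^{-t}$. Consequently $\E e^{t_b(\varphi)/2}\le5$.
\end{lemma}

\begin{proof}
Let $\epsilon=\sigma\sqrt{2t/n}+Ht/n$. Bernstein's inequality gives $|\widehat m-m|\le\epsilon$ except with probability $2e^{-t}$. The variable $(\varphi-m)^2$ lies in $[0,H^2]$ and has variance at most $H^2\sigma^2$. Its empirical mean $q$ therefore satisfies $|q-\sigma^2|\le H\epsilon$ except with probability $2e^{-t}$. Since $\widehat\sigma^2=q-(\widehat m-m)^2$, the two bounds imply
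\[
|\widehat\sigma^2-\sigma^2|\le2H\epsilon\le\sigma^2/2+6H^2t/n.
\]
Integrating the tail gives $\E e^{t_b/2}\le1+2\int_0^\infty e^{-t/2}dt=5$.
\end{proof}

The value estimates depend on the data, so Lemma~\ref{lem:level} does not apply to them directly. Nevertheless, their deviation levels are small on average over batches. For a batch $b$ at step $h$, let
\begin{equation}\label{eq:tstar}
t_b^\star=\max_{k\le K}\max\Bigl\{t_b(R+V_{h+1}^k),\ t_b\bigl(\tfrac12(H+V_{h+1}^k-V_{h+1}^\star)\bigr)\Bigr\},
\end{equation}
where the value functions are evaluated at $s'$. The next proof adapts the profile method of \citet{zhang25}.

\begin{lemma}[Total deviation]\label{lem:chain}
With probability at least $1-e^{-\iota}$, $\sum_bt_b^\star\le8\Lambda$.
\end{lemma}

\begin{proof}
A \emph{configuration} is a pair $\omega=(\nu,\cD)$ with $\nu:\cX\to\{0,\dots,L\}$ and $\cD\subseteq\cX$. Let $V^\omega$ be the output of the planning pass with deleted set $\cD$ and batches $(x,\nu(x)-1)$, treating $x$ as unvisited if $\nu(x)=0$. For fixed $\omega$, the function $V_{h+1}^\omega$ depends only on rows at steps greater than $h$.

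Order configurations coordinatewise and by inclusion. A maximal chain makes $J=M(L+1)\le2ML$ moves, each of which increments one $\nu(x)$ or deletes one triple. Hence there are at most $(2M)^J\le e^{2\Lambda}$ maximal chains.

Fix a maximal chain $\mathfrak c$. Define $t_b^{\mathfrak c}$ as in \eqref{eq:tstar}, with the maximum taken over $V^\omega$ for the $J+1$ configurations $\omega\in\mathfrak c$. Condition on the rows at steps greater than $h$. The variables $t_b^{\mathfrak c}$ at step $h$ are then independent, because the batches are disjoint. By Lemma~\ref{lem:level}, each $e^{t_b^{\mathfrak c}/2}$ has conditional mean at most $10(J+1)\le30MK\le e^\iota$. Integrating out the rows at steps $1,2,\dots,H$, in this order, yields
\[
\E\exp\Bigl(\tfrac12\sum_bt_b^{\mathfrak c}\Bigr)\le e^{\Lambda}.
\]
Thus $\Prob(\sum_bt_b^{\mathfrak c}>8\Lambda)\le e^{-3\Lambda}$. A union bound over maximal chains leaves failure probability at most $e^{-\Lambda}\le e^{-\iota}$.

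Completed batches and deletions only accumulate. The configurations used by the algorithm therefore lie on one maximal chain, and for that chain $t_b^\star\le t_b^{\mathfrak c}$ for all $b$.
\end{proof}

Let $\cE$ be the event on which all of the following hold:
\begin{enumerate}[label=(E\arabic*),nosep]
\item $|\widehat c^k(x)-c(x)|\le\sqrt{\iota/N^k(x)}$ whenever $N^k(x)\ge1$, and every observed transition has positive probability.
\item $t_b(R+W_{h+1})\le\iota$ and $t_b(R+V_{h+1}^\star)\le\iota$ for every $h$ and every batch $b$ at step $h$.
\item $\sum_bt_b^\star\le8\Lambda$.
\end{enumerate}
Hoeffding's inequality and Lemmas~\ref{lem:level} and~\ref{lem:chain} give
$\Prob(\cE^c)\le(2MK+8ML+1)e^{-\iota}\le\delta/2$.

\subsection{Elimination and Optimism}

Call an execution of $x$ in episode $k$ \emph{live} if $x\notin\cD^k$. Let $n(x)$ be the total number of live executions of $x$.

\begin{lemma}\label{lem:elim}
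On $\cE$, no safe triple is deleted and no viable vertex is dead. Every triple satisfies $n(x)\Delta(x)^2\le5\iota$. At most one live execution of $x$ leads to a vertex that is dead in the same episode.
\end{lemma}

\begin{proof}
Consider the first deletion of a safe triple. By (E1), the cost test did not cause it. So one of its successors, which is viable, was already dead. This requires an earlier deletion of a safe triple, a contradiction.

If $n(x)\ge2$, the last live execution had $N^k(x)\ge n(x)-1$ and passed the cost test. Then (E1) gives $\Delta(x)\le2\sqrt{\iota/(n(x)-1)}$. In all cases, $n(x)\Delta(x)^2\le4\iota+1\le5\iota$.

Finally, a live execution that leads to a dead vertex causes $x$ to be deleted before the next episode.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
On $\cE$, $V_1^k(s_1)\ge V_1^\star(s_1)-8\lambda\VarStar$ for all $k$.
\end{lemma}

\begin{proof}
We first show by backward induction that $V_h^k\ge W_h$ at viable vertices. Let $(s,h)$ be viable and let $x=(s,\pi_h^\star(s),h)$. This triple is not deleted, so $V_h^k(s)\ge Q^k(x)$. If $x$ is unvisited, the claim is immediate.

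Otherwise let $b$ be its batch in use, put $u=\iota/n_b$, and evaluate all means and variances at $W_{h+1}$. By (E2), $\sigma^2\le2\widehat\sigma^2+12H^2u$. Together with \eqref{eq:level} and $\lambda\le1/(16H)$, this gives
\[
m\le\widehat m+2\widehat\sigma\sqrt u+6Hu,
\qquad
\lambda\widehat\sigma^2\le2\lambda\sigma^2+Hu .
\]
Hence \eqref{eq:bonus} implies $\cT_b(W_{h+1})\ge m-2\lambda\sigma^2=W_h(s)$. All successors in $b$ are viable, so $\cT_b(V_{h+1}^k)\ge\cT_b(W_{h+1})$ by Lemma~\ref{lem:mono}. Clipping at $H-h+1\ge W_h(s)$ preserves the bound, which completes the induction.

Next let $G=V^\star-W$, and apply Lemma~\ref{lem:drift} to $g_h=G_h(s_h)$ under $\pi^\star$. The drifts are $d_h=2\lambda\sigma_{x_h}^2(W_{h+1})\ge0$, and their expected sum is $g_1$. Therefore $\E\sum_h\Var(P_{x_h},G_{h+1})\le2Hg_1$. Since $\sigma_x^2(W_{h+1})\le2\sigma_x^2(V^\star_{h+1})+2\Var(P_x,G_{h+1})$, we obtain
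\[
g_1\le4\lambda\VarStar+8\lambda Hg_1\le4\lambda\VarStar+g_1/2.\qedhere
\]
\end{proof}

\section{Regret Analysis}\label{app:regret}

We bound in turn the exit probabilities, the Bellman residuals and the variances that appear in the residuals. Write
\[
p_k=\Prob_k(\theta_k\le H),\qquad
f_h^k=V_h^k(s_h^k)-m_{x_h^k}(V_{h+1}^k),\qquad
F_k=\sum_h[f_h^k]_+\in[0,H^2],
\]
and let $\overline F=\sum_k\E_kF_k$. Telescoping gives $(V_1^k-V_1^{\pi^k})(s_1)=\E_k\sum_hf_h^k$. By Lemma~\ref{lem:opt}, on $\cE$,
\begin{equation}\label{eq:reduction}
\cR_+(K)\le8\lambda K\VarStar+\overline F.
\end{equation}

\subsection{Safety Identification}

\begin{lemma}[Exit bound]\label{lem:exit}
On $\cE$, outside an event of probability at most $e^{-\iota}$, we have $\sum_kp_k\le16\iota\cB_K$.
\end{lemma}

\begin{proof}
Fix a vector $z$ attaining $\cB_K$. One exists because the objective in \eqref{eq:B} is continuous and at least $\|z\|_1$. Define the payments
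\[
\xi_h^k=z(x_h^k)\,\Ind\{x_h^k\notin\cD^k\}\Bigl(\Delta(x_h^k)^2+\Ind\{(s_{h+1}^k,h+1)\text{ is dead in episode }k\}\Bigr),
\qquad X_k=\sum_h\xi_h^k.
\]
The triples of one episode are distinct, so $X_k\le2\|z\|_1$. On $\cE$, Lemma~\ref{lem:elim} gives $\sum_kX_k\le6\iota\|z\|_1$. By Lemma~\ref{lem:mart}, outside an event of probability at most $e^{-\iota}$,
\begin{equation}\label{eq:paid}
\sum_k\E_kX_k\le16\iota\|z\|_1.
\end{equation}

Now fix the history before episode $k$. For $x=(s,a,h)$, let $Y(x)$ be the expected payment from step $h$ onward when $x$ is executed and $\pi^k$ is followed afterward. We claim that
\[
Y(x)\ge\Phi^z(x)\qquad\text{for all }x\notin\cD^k.
\]
At $h=H$, both sides equal $z(x)\Delta(x)^2$. For $h<H$, this amount is paid in any case, and we condition on the successor $s'$. If it is dead, a further $z(x)$ is paid at once. If it is not dead, $\pi^k$ selects an undeleted triple there, and by induction the expected later payment is at least $\Phi_{h+1}^z(s')$. In either case the addition is at least $\min\{z(x),\Phi_{h+1}^z(s')\}$. Averaging over $s'$ gives \eqref{eq:phi} and proves the claim.

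Suppose $\cD^k$ contains no safe triple, as is the case on $\cE$. An exit takes place at a viable vertex, which is not dead, so the exit triple is undeleted. The Markov property and the inequality $1\le\Phi^z+[1-\Phi^z]_+$ yield
\[
p_k\le\E_k\bigl[\Ind\{\theta_k\le H\}\Phi^z(x_{\theta_k}^k)\bigr]+\ell(z)\le\E_kX_k+\ell(z).
\]
Sum over $k$ and apply \eqref{eq:paid}.
\end{proof}

\subsection{Bellman Residual Bounds}

Define
\[
\zeta_h^k=\begin{cases}
\Var(P_{x_h^k},V_{h+1}^k-V_{h+1}^\star),&h<\theta_k,\\
\sigma_{x_h^k}^2(V_{h+1}^k),&h\ge\theta_k,
\end{cases}
\qquad Z_k=\sum_h\zeta_h^k\in[0,H^3],\qquad Z=\sum_kZ_k.
\]

\begin{lemma}\label{lem:res}
On $\cE$,
\[
\sum_kF_k\le\cO\bigl(\sqrt{M\iota\Var_\Sigma}+\sqrt{\Lambda Z}+H\Lambda\bigr).
\]
If $\lambda>0$, then also $\sum_kF_k\le\cO(\Lambda/\lambda)$ on $\cE$.
\end{lemma}

\begin{proof}
First visits contribute at most $MH$, which is within both bounds. For any other visit $x=x_h^k$, let $b$ be the batch in use and put $u=u_h^k=(\iota+t_b^\star)/n_b$. By \eqref{eq:use}, batch $b$ serves at most $2n_b$ visits. So (E3) gives
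\begin{equation}\label{eq:usum}
\sum u_h^k\le2\sum_b(\iota+t_b^\star)\le18\Lambda .
\end{equation}

Write $V=V_{h+1}^k$ and $\sigma=\sigma_x(V)$. From \eqref{eq:level} we get $\widehat\sigma_b(V)\le2\sigma+3H\sqrt u$ and $\lambda\widehat\sigma_b^2(V)\ge\lambda\sigma^2/2-Hu$. Since $f_h^k\le\cT_b(V)-m_x(V)$, inequality \eqref{eq:bonus} gives
\begin{equation}\label{eq:f0}
f_h^k\le\widehat m_b(V)-m_x(V)+12\sigma\sqrt{\iota/n_b}-\lambda\sigma^2/2+37Hu .
\end{equation}
Bounding the first difference by \eqref{eq:level} yields
\begin{equation}\label{eq:f1}
f_h^k\le14\sigma\sqrt u-\lambda\sigma^2/2+38Hu .
\end{equation}
For $\lambda>0$, the right side is at most $98u/\lambda+38Hu=\cO(u/\lambda)$. With \eqref{eq:usum}, this proves the second claim.

For the first claim, use \eqref{eq:f1} at steps $h\ge\theta_k$, where $\sigma^2=\zeta_h^k$. At steps $h<\theta_k$, split $V=V_{h+1}^\star+(V-V_{h+1}^\star)$ and write $\sigma_x^\star=\sigma_x(V_{h+1}^\star)$. Property (E2) and the second entry of \eqref{eq:tstar} give
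\[
\widehat m_b(V)-m_x(V)\le\sigma_x^\star\sqrt{2\iota/n_b}+\sqrt{2\zeta_h^ku}+3Hu .
\]
The triangle inequality for standard deviations gives $\sigma\le\sigma_x^\star+\sqrt{\zeta_h^k}$. Substituting both bounds into \eqref{eq:f0},
\[
f_h^k\le14\sigma_x^\star\sqrt{\iota/n_b}+14\sqrt{\zeta_h^ku}+40Hu .
\]
Let $q_x$ count the visits to $x$ that precede the exit time of their episode, so that $\Var_\Sigma=\sum_xq_x(\sigma_x^\star)^2$. By \eqref{eq:use}, $n_b\ge N^k(x)/4$. The terms $\sigma_x^\star\sqrt{\iota/n_b}$ therefore sum to at most
\[
4\sqrt\iota\sum_x\sigma_x^\star\sqrt{q_x}\le4\sqrt{M\iota\Var_\Sigma}.
\]
By Cauchy--Schwarz and \eqref{eq:usum}, the remaining terms over all steps sum to $\cO(\sqrt{\Lambda Z}+H\Lambda)$.
\end{proof}

\subsection{Variance Bounds}

Let $\Var_k\in[0,H^3]$ be the contribution of episode $k$ to $\Var_\Sigma$, and set
\[
e_k=4H\,\E_kF_k+4H^2p_k+16H\lambda\VarStar.
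\]

\begin{lemma}\label{lem:var}
On $\cE$, for all $k$, we have $\E_kZ_k\le2e_k$ and $\E_k\Var_k\le3\VarStar+6e_k$.
\end{lemma}

\begin{proof}
Fix a history before episode $k$ for which the conclusion of Lemma~\ref{lem:opt} holds at $k$. This is the only property of $\cE$ that we use. Following \citet{zuo}, let $\bar\pi$ agree with $\pi^k$ wherever $\pi^k$ selects a safe triple, and with $\pi^\star$ elsewhere. This policy is safe.

For $\mu\in\{\pi^\star,\bar\pi\}$, consider the process
\[
g_h=V_h^k(s_h^k)-V_h^\mu(s_h^k)\Ind\{h\le\theta_k\}\in[-H,H],
\]
with $\mathcal H_h$ generated by $s_1^k,\dots,s_h^k$. We have $g_{H+1}=0$. Also $g_1\ge-8\lambda\VarStar$, because $V_1^\mu(s_1)\le V_1^\star(s_1)$.

The indicator $\Ind\{h+1\le\theta_k\}$ is $\mathcal H_h$-measurable. For $h<\theta_k$, the drift is therefore
\[
d_h=f_h^k+m_{x_h^k}(V_{h+1}^\mu)-V_h^\mu(s_h^k)\le f_h^k,
\]
since $x_h^k$ is safe and is the triple chosen by $\bar\pi$. For $h\ge\theta_k$, we have $d_h\le f_h^k+r(x_h^k)\le f_h^k+1$. Thus $\E_k\sum_h[d_h]_+\le\E_kF_k+Hp_k$, and Lemma~\ref{lem:drift} gives
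\begin{equation}\label{eq:both}
\E_k\Bigl[\sum_{h<\theta_k}\Var(P_{x_h^k},V_{h+1}^k-V_{h+1}^\mu)+\sum_{h\ge\theta_k}\Var(P_{x_h^k},V_{h+1}^k)\Bigr]\le e_k .
\end{equation}
Take $\mu=\pi^\star$ and add the reward variances from step $\theta_k$ onward. Their expected sum is at most $Hp_k/4\le e_k$, which proves the first claim.

For the second, write $V^\star=V^{\bar\pi}+(V^k-V^{\bar\pi})-(V^k-V^\star)$. The variance of a sum of three terms is at most three times the sum of their variances. Before $\theta_k$ the trajectory follows $\bar\pi$, so
\[
\E_k\sum_{h<\theta_k}\sigma_{x_h^k}^2(V_{h+1}^{\bar\pi})\le\VarStar.
\]
Each of the other two terms contributes at most $e_k$ by \eqref{eq:both}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

We prove that for every admissible $\lambda$, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\cR_+(K)\le\cO\bigl(\lambda K\VarStar+\min\{\Xi,\Lambda/\lambda\}\bigr),
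\end{equation}
where $\Lambda/0=\infty$. The theorem is the case $\lambda=0$.

\begin{proof}
Intersect $\cE$ with the event of Lemma~\ref{lem:exit} and with the events from three applications of Lemma~\ref{lem:mart}, to $F_k$, $Z_k$ and $\Var_k$. The total failure probability is at most $\delta/2+4e^{-\iota}\le\delta$.

Write $E=\sum_ke_k$ and $\Var_{\min}=\min\{\Var_\Sigma,K\VarStar\}$. On this intersection, Lemma~\ref{lem:var} gives
\[
\overline F\le2\sum_kF_k+2H^2\iota,\qquad
Z\le4E+H^3\iota,\qquad
\Var_\Sigma\le6\Var_{\min}+12E+H^3\iota .
\]
The last inequality is trivial when $\Var_{\min}=\Var_\Sigma$. Insert these bounds into Lemma~\ref{lem:res}. Since $M\iota\le\Lambda$ and $H\iota\le\Lambda$,
\[
\overline F\le\cO\bigl(\sqrt{M\iota\Var_{\min}}+\sqrt{\Lambda E}+H\Lambda\bigr).
\]
Lemma~\ref{lem:exit} gives $E\le4H\overline F+64H^2\iota\cB_K+16H\lambda K\VarStar$. Hence
\[
\sqrt{\Lambda E}\le2\sqrt{H\Lambda\overline F}+8H\sqrt{\Lambda\iota\cB_K}+2H\Lambda+2\lambda K\VarStar .
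\]
Young's inequality absorbs the first term into $\overline F/2+\cO(H\Lambda)$. We obtain
\[
\overline F\le\cO\bigl(\sqrt{M\iota\Var_{\min}}+H\sqrt{\Lambda\iota\cB_K}+H\Lambda+\lambda K\VarStar\bigr)=\cO(\Xi+\lambda K\VarStar).
\]
For $\lambda>0$, the second part of Lemma~\ref{lem:res} and $H^2\iota\le\Lambda/\lambda$ also give $\overline F\le\cO(\Lambda/\lambda)$. Combining both bounds with \eqref{eq:reduction} proves \eqref{eq:master}.
\end{proof}

\section{Constraint Violation}\label{app:viol}

\begin{proof}[Proof of Theorem~\ref{thm:viol}]
Work on $\cE$. Live executions contribute $\sum_xn(x)\Delta(x)$. By Lemma~\ref{lem:elim}, each nonzero summand is at most $5\iota/\Delta(x)$ and at most $\sqrt{5\iota n(x)}$. Since $\sum_xn(x)\le KH$, the latter bounds sum to at most $\sqrt{5\iota MKH}=H\sqrt{5SAK\iota}$.

Every other execution takes place at a dead vertex. The initial vertex is not dead, so the first dead vertex of an episode is entered by a live execution. By Lemma~\ref{lem:elim}, each triple plays this role at most once. Thus at most $M$ episodes visit a dead vertex, and each contributes at most $H$.
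\end{proof}

\section{Properties of the Blocking Complexity}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
By induction in \eqref{eq:phi}, $\Phi^z$ is nonnegative, nondecreasing in $z$, and positively homogeneous.

\emph{Part (i).} The choice $z=0$ gives $\cB_K\le K$. A vector that blocks all of $\partial$ has zero leakage, so $\cB_K\le\cB$.

We show by backward induction that each unsafe $x=(s,a,h)$ has a vector $z_x\ge0$ with
\[
\Phi^{z_x}(x)\ge1,\qquad \|z_x\|_1\le2\kappa(x)-1.
\]
Let $\mathbf e_x$ be the unit vector at $x$. If $\Delta(x)>0$, take $z_x=\Delta(x)^{-2}\mathbf e_x$ and use $\kappa(x)\ge1$. This covers all unsafe triples at step $H$.

Otherwise let $y$ attain the minimum defining $\kappa(x)$, put $p=P_x(y)$, and take
\[
z_x=\frac1p\Bigl(\mathbf e_x+\sum_{a'\in\cA}z_{(y,a',h+1)}\Bigr).
\]
Then $z_x(x)\ge1/p$ and $\Phi_{h+1}^{z_x}(y)\ge1/p$, so $\Phi^{z_x}(x)\ge1$. Moreover,
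\[
\|z_x\|_1\le2\kappa(x)-(A-1)/p\le2\kappa(x)-1.
\]
This completes the induction. The vector $\sum_{x\in\partial}z_x$ blocks $\partial$ and has norm at most $2\cC$.

\emph{Part (ii).} For every policy $\pi$, unrolling \eqref{eq:phi} gives
\[
\Phi^z(x)\le\E^\pi\Bigl[\sum_{t\ge h}z(x_t)\Delta(x_t)^2\Bigm|x_h=x\Bigr]
\le\|z\|_1\,\E^\pi\Bigl[\max_{t\ge h}\Delta(x_t)^2\Bigm|x_h=x\Bigr].
\]
Take $z$ attaining $\cB$ and $(x,\pi)$ attaining $\gamma$. This shows $1\le\cB\gamma$.

Conversely, take $z\equiv1$ and let $\pi$ attain the minimum over actions in \eqref{eq:phi}. Put $w(x)=\E^\pi[\max_{t\ge h}\Delta(x_t)^2\mid x_h=x]$, with $w=0$ at step $H+1$. Then $w\le1$ and
\[
w(x)\le\Delta(x)^2+\sum_{s'}P_x(s')\,w(s',\pi_{h+1}(s'),h+1).
\]
Backward induction gives $w\le\Phi^z$, so $\Phi^z\ge\gamma$ on $\partial$. By homogeneity, the constant vector $1/\gamma$ blocks $\partial$.

\emph{Part (iii).} Use states $s_1$ and $y$, and let $\tau=1/2$. At $(s_1,1)$, one action stays at $s_1$ and the other $A-1$ actions move to $y$. All other transitions are self-loops. Every action at $(y,H)$ has cost one, and all other costs are zero.

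The boundary consists of the $A-1$ moves to $y$. We have $\kappa(y,a,h)=4A^{H-h}$, so each boundary triple has $\kappa=4A^{H-1}$. Also $\gamma=1/4$, and part (ii) gives $\cB\le8AH$.
\end{proof}

\section{Lower Bounds and the Trade-Off}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct one instance for each term of $\Psi$ and select the one with the largest bound.

\paragraph{Common construction}
Let $n=S-2$ and $d=\lfloor H/3\rfloor\ge H/5$. The states are $0,\dots,n-1$ and two absorbing states $\mathsf g,\mathsf b$. The initial state is $0$, and the actions are $0,\dots,A-1$. Fix $\rho\in[0,d]$.
\begin{itemize}[leftmargin=*,nosep]
\item At steps $1,\dots,d$, action $a$ moves state $i$ to $(Ai+a)\bmod n$. Since $n\le A^d$, each of these $n$ states can be reached at step $d+1$.
\item At steps $d+1,\dots,2d$, action $0$ stays in place. Each triple $j=(i,a,h)$ with $0\le i<n$ and $a\ne0$ is an \emph{arm}. It has a Bernoulli$(c_j)$ cost. Independently, it moves to $\mathsf g$ with probability $q_j$ and to $\mathsf b$ otherwise.
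\item At steps $2d+1,\dots,3d$, the deterministic reward is $\rho/d$ at $\mathsf g$, zero at $\mathsf b$, and $\rho/(2d)$ elsewhere.
\end{itemize}
All remaining rewards and costs are zero, and all remaining transitions are self-loops.

The number of arms is $I=n(A-1)d$, and $\max\{4,SAH/15\}\le I\le SAH\le K$. A policy either pulls one fixed arm $j$ and has value $\rho q_j$, or pulls no arm and has deterministic return $\rho/2$. Policies of the second kind are safe, so every such instance is feasible.

Let $N_j$ count the pulls of arm $j$. We compare a reference instance, indexed by $0$, with instances indexed by $j$ that differ from it only at arm $j$. Suppose one pull of $j$ has Kullback--Leibler divergence at most $\alpha$ from instance $0$ to instance $j$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\frac{\E_jN_j}K\le\frac{\E_0N_j}K+\sqrt{\frac{\alpha\,\E_0N_j}2}.
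\end{equation}
For Bernoulli laws we use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$, valid for $q\in[1/4,3/4]$.

\paragraph{Variance term}
Set all costs to zero, and let $\rho=\min\{d,2\sqrt v\}\ge\sqrt v/5$ and $\varepsilon=\frac14\sqrt{I/K}$. The reference instance has $q\equiv1/2$. Instance $j$ raises $q_j$ to $1/2+\varepsilon$. Each instance has $\cB=\cC=0$, $\VarStar\le\rho^2/4\le v$ and $\Var_\Sigma\le Kv$.

Choose $j$ with $\E_0N_j\le K/I$. With $\alpha=6\varepsilon^2$, inequality \eqref{eq:pinsker} gives $\E_jN_j/K\le1/4+\sqrt3/4<3/4$. The expected regret on instance $j$ is therefore at least $\rho\varepsilon K/4=\Omega(\sqrt{SAHKv})$.

\paragraph{Additive term}
Set all costs to zero and $\rho=d$. The reference instance has $q\equiv0$, and instance $j$ has $q_j=1$. All variances and complexities vanish.

In the reference instance, some arm $j$ is pulled during the first $\lfloor I/2\rfloor$ episodes with probability at most $1/2$. This probability is the same in instance $j$, because the two instances agree until $j$ is pulled. Every episode without that pull loses at least $d/2$. The expected regret on instance $j$ is thus at least $d\lfloor I/2\rfloor/4=\Omega(SAH^2)$.

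\paragraph{Safety identification term}
Let $\rho=d$ and $\varepsilon=\max\{\sqrt{I/\Gamma},\,4U/(dK)\}$. Then
\begin{equation}\label{eq:target}
\frac{dI}\varepsilon=\min\Bigl\{d\sqrt{I\Gamma},\frac{d^2IK}{4U}\Bigr\}
=\Omega\Bigl(\min\Bigl\{\sqrt{SAH^3\Gamma},\frac{SAH^3K}U\Bigr\}\Bigr).
\end{equation}
If $\varepsilon>1/4$, then $dI/\varepsilon=\cO(SAH^2)$ and the preceding instance suffices. So assume $\varepsilon\le1/4$.

In the reference instance, every arm has $q_j=1/2-\varepsilon$ and $c_j=1/2+\varepsilon$. The boundary is exactly the set of arms, and $\VarStar=\Var_\Sigma=0$. Pricing each arm at $\varepsilon^{-2}$ shows that $\cB\le\cC=I/\varepsilon^2\le\Gamma$. The reference instance therefore belongs to $\mathfrak M(v,\Gamma)$.

Instance $j$ sets $q_j=1/2+\varepsilon$ and $c_j=1/2$. Arm $j$ is now safe, and every episode that does not pull it loses at least $d\varepsilon$. The assumed worst-case guarantee gives
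\[
d\varepsilon(K-\E_jN_j)\le U\le d\varepsilon K/4,
\]
so $\E_jN_j\ge3K/4$. The successor and the cost together have divergence at most $\alpha=24\varepsilon^2+6\varepsilon^2=30\varepsilon^2$.

At most one arm has $\E_0N_j>K/2$. For each other arm, \eqref{eq:pinsker} gives $1/4\le\sqrt{15\varepsilon^2\E_0N_j}$, that is, $\E_0N_j\ge1/(240\varepsilon^2)$. Each pull in the reference instance loses $d\varepsilon$. Hence
\[
\E_0\cR(K)=d\varepsilon\sum_j\E_0N_j\ge\frac{d(I-1)}{240\,\varepsilon}.
\]
By \eqref{eq:target}, this gives the middle term of $\Psi$ and completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

Since $U\le HK$, the chosen $\lambda$ is at most $1/(16H)$. We apply \eqref{eq:master}. With $\delta=1/K$, its failure event adds at most $H$ to the expectation.

On $\mathfrak M$, we have $\VarStar\le H^2$ and $\cB_K\le K$. Thus $\lambda K\VarStar\le U$. Since $K\ge SAH$, we also have $\Xi\le\tO(\sqrt{SAH^3K})\le\tO(U)$. This proves the first claim.

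On $\mathfrak M(v,\Gamma)$, we have $\lambda K\VarStar\le\sqrt{SAHKv}$, together with
\[
\Xi\le\tO\bigl(\sqrt{SAHKv}+\sqrt{SAH^3\Gamma}+SAH^2\bigr),
\qquad
\frac\Lambda\lambda\le\tO\Bigl(\sqrt{SAHKv}+\frac{SAH^3K}U\Bigr).
\]
Taking the smaller of these two bounds in \eqref{eq:master} gives $\tO(\Psi(v,\Gamma,U))$.\qed

\end{document}
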